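# A Complexity Dichotomy for Transformation-Invariant Notions of Failure

Claude

*Autonomous unpublished manuscript*

**Abstract**

A defeasible logic can be specified by a logic meta-program and a semantics for negation, which fixes its notion of failure. Kunen's semantics and the well-founded semantics both give tractable logics, and we ask what other choices do. We consider semantics of finite propositional normal programs that are invariant under renaming, subsumption, non-recursive definitions, unfolding, and strong negation of negation-free definitions. We prove that such a semantics, if it is sound for stable models, either draws only well-founded conclusions or is coNP-hard. Suppose instead that it selects a three-valued model of the completion. If it discards circular clauses, it is the well-founded semantics or is coNP-hard. If it cancels double negations, it is Kunen's semantics or is coNP-hard. These hardness results carry over to the defeasible logics obtained from the standard meta-program.

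## Introduction

Many semantics have been proposed for negation as failure, and few of them can be computed efficiently. Kunen's semantics (Kunen 1987) and the well-founded semantics (Van Gelder, Ross and Schlipf 1991) are polynomial on propositional programs, but they leave many questions undecided. The stable semantics (Gelfond and Lifschitz 1988) decides more, and is intractable (Marek and Truszczyński 1991).

This trade-off matters particularly for defeasible logics, whose main attraction is their low cost. In the framework of (Antoniou, Billington, Governatori and Maher 2000) a logic has two parameters: a meta-program, which says how conflicts are resolved, and a semantics for the meta-language, which says what it means for a proof to fail. Kunen's semantics gives the logic $DL$, which has linear complexity (Maher 2001). The well-founded semantics gives a polynomial variant (Maher and Governatori 1999). Other semantics have been considered (Governatori and Maher 2017), and in principle any could be used. But how far can the second parameter be tuned before tractability is lost?

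Some restriction is needed for this question to have an answer, since any semantics can be patched on a few programs. The framework suggests one. A notion of failure should not depend on how the meta-program is divided into auxiliary predicates. Furthermore, following the framework's Principle of Strong Negation, the failure of an auxiliary predicate should be interchangeable with the strong negation of its definition. We express these requirements by four elementary transformations, and call a semantics *robust* if it is invariant under them and under renaming. Kunen's semantics and the well-founded, stable, regular and supported semantics are all robust.

We prove the following for finite propositional normal programs.

- A robust semantics that is sound for stable models either draws only well-founded conclusions or is coNP-hard (Theorem 5).
- Let a robust semantics select a three-valued model of the completion. If it discards circular clauses, it is the well-founded semantics or is coNP-hard. If it cancels double negations, it is Kunen's semantics or is coNP-hard (Theorem 7).
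- Unless $\mathsf{NP}=\mathsf{RP}$, a tractable robust semantics that discards circular clauses depends only on the well-founded value of the queried atom and on whether the well-founded model is total. No soundness assumption is needed here. There is a parallel result for double negation and Kunen's semantics (Theorem 10).

The closest earlier result is that the well-founded semantics is the *weakest* semantics invariant under certain transformations (Brass and Dix 1998; 1999). Our results supply a bound from the other side: among robust semantics that are sound for stable models it is the *strongest* tractable one, unless $\mathsf{P}=\mathsf{NP}$.

In the next section we define robustness. We then give the construction on which all our results rest, which hides one program inside another behind a satisfiability problem. In the following sections we derive the dichotomies, transfer them to defeasible logics, and compare them with earlier work.

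## Notions of Failure

### Outline of Logic Programs

A *program* consists of a finite set $A$ of atoms and a finite set of clauses
$$p \leftarrow a_1,\dots,a_k,\ \mathtt{not}\ b_1,\dots,\mathtt{not}\ b_m$$
over $A$. Bodies are sets. The *definition* of $p$ is the disjunction of the bodies of its clauses, and is *false* if there are none. We sometimes write definitions with nested $\wedge$ and $\vee$, to be multiplied out into clauses. The size of a program is its number of atom occurrences.

The *operator* of a program maps sets $X,J\subseteq A$ to the set $f(X,J)$ of heads of those clauses whose positive body atoms lie in $X$ and whose negated atoms lie outside $J$. It is monotone in $X$ and antitone in $J$. Every function with these two properties is the operator of a program: include the clause $p\leftarrow X,\mathtt{not}\,(A\setminus J)$ whenever $p\in f(X,J)$. Similarly, every monotone Boolean function of $X$ has a negation-free definition. We write $\Gamma(J)$ for the least fixpoint of $X\mapsto f(X,J)$.

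An *interpretation* is a pair $(T,U)$ with $T\subseteq U\subseteq A$. Its conclusions are $+p$ for $p\in T$ and $-p$ for $p\notin U$. It is *total* if $T=U$. Interpretations are ordered by inclusion of their conclusions. An interpretation is

- a *Fitting model*, or three-valued model of the completion, if $T=f(T,U)$ and $U=f(U,T)$;
- a *partial stable model* if $T=\Gamma(U)$ and $U=\Gamma(T)$.

Every partial stable model is a Fitting model. A set $M$ is a *supported* model if $(M,M)$ is a Fitting model, and a *stable* model if $(M,M)$ is partial stable. The least Fitting model exists (Fitting 1985), and on finite propositional programs it is Kunen's semantics, which we denote by $\mathit{Ku}$. The least partial stable model is the well-founded semantics $\mathit{WF}$ (Przymusinski 1990).

### Semantics

A *semantics* $S$ assigns to each program $P$ and atom $x$ of $P$ a set $S(P,x)\subseteq\{+,-\}$ of conclusions about $x$. Its *inference problem* is to decide, given $P$, $x$ and a sign, whether the sign is in $S(P,x)$. We call $S$ *tractable* or *coNP-hard* according as this problem is. Hardness is under polynomial-time many-one reductions. We write $S\subseteq S'$ if $S(P,x)\subseteq S'(P,x)$ for all $P$ and $x$.

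A semantics is *sound for stable models* if each of its conclusions about a program holds in every stable model of that program. Soundness for supported models is defined in the same way.

A semantics is *principled* if its conclusions about each program are those of a Fitting model. Thus it is coherent, it concludes $+p$ exactly when some clause for $p$ has all its premises established, and it concludes $-p$ exactly when every clause for $p$ has a refuted premise. This is the Principle of Strong Negation, read as a condition on the set of conclusions.

### Robustness

The *strong negation* of a negation-free definition is obtained by exchanging $\wedge$ with $\vee$, exchanging *true* with *false*, and putting $\mathtt{not}$ before each atom. For example, the strong negation of $(a\wedge b)\vee c$ is $(\mathtt{not}\,a\vee\mathtt{not}\,b)\wedge\mathtt{not}\,c$.

In the following transformations, $p$ and $q$ are distinct atoms.

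- **T1 (Subsumption).** Delete a clause whose body includes the body of another clause with the same head.
- **T2 (Definition).** Add a new atom, with a definition that mentions only old atoms.
- **T3 (Unfolding).** In the definition of $p$, replace the positive occurrences of $q$ by the definition of $q$.
- **T4 (Strong negation).** If the definition of $q$ is negation-free, replace $\mathtt{not}\,q$ in the definition of $p$ by the strong negation of that definition.

A semantics $S$ *admits* a transformation if $S(P,x)=S(P',x)$ whenever the transformation takes $P$ to $P'$ and $x$ is an atom of $P$. This condition is an equality, so transformations can also be used backwards. We call $S$ *robust* if it is invariant under renaming of atoms and admits T1–T4.

Two programs with the same operator have the same minimal clauses, as we see by evaluating the operator at $(X,A\setminus C)$ for a body $X,\mathtt{not}\,C$. By T1, a robust semantics therefore depends only on the operator.

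Kunen's semantics and the well-founded semantics disagree about the program $p\leftarrow p$. Their two attitudes are expressed by two further transformations, which are not part of robustness.

- **T5 (Circularity).** Delete a clause whose head occurs positively in its body.
- **T6 (Double negation).** If the definition of $q$ is $\mathtt{not}\,a$, replace $\mathtt{not}\,q$ in the definition of $p$ by $a$.

Results of the following kind are well known (Aravindan and Dung 1995; Brass and Dix 1999). We give a proof for our formulation.

**Proposition 1** *If one of T1–T4 takes $P$ to $P'$, then restriction to the atoms of $P$ is an order isomorphism between the Fitting models of $P'$ and of $P$, and between their partial stable models. Total models correspond to total models. Moreover, T5 preserves the partial stable models and T6 preserves the Fitting models.*

*Proof.* Let $f$ and $f'$ be the two operators. For T1 they are equal. For T2 with new atom $z$, a model $(T,U)$ of either kind has exactly one extension, found by evaluating the definition of $z$ at $(T,U)$ and at $(U,T)$. This extension preserves order and totality.

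For T3, let $X$ be a fixpoint of $f(\cdot,J)$ or of $f'(\cdot,J)$. Then $q\in X$ iff the definition of $q$ holds at $(X,J)$, and so $f(X,J)=f'(X,J)$. Hence the two maps have the same fixpoints for every $J$.

For T4, let $(T,U)$ be a Fitting model of either program and let $J\in\{T,U\}$. Then $q\in J$ iff the negation-free definition of $q$ holds in $J$. Hence $f(\cdot,J)=f'(\cdot,J)$, which gives the claim for both kinds of model.

T5 does not change the sets $X$ with $f(X,J)\subseteq X$, so it does not change $\Gamma$. For T6, a Fitting model of either program satisfies $q\notin U\Leftrightarrow a\in T$ and $q\notin T\Leftrightarrow a\in U$. So $f$ and $f'$ agree at $(T,U)$ and at $(U,T)$. ∎

Thus $\mathit{WF}$ is robust and admits T5. So do the sceptical semantics based on stable models, or on regular (maximal partial stable) models. Likewise $\mathit{Ku}$ and the sceptical supported semantics are robust and admit T6.

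### Changing the Atoms

Let $S$ be robust, let $P$ have atoms $A$, and let $\gamma:2^A\to\{0,1\}$ be monotone. We write $S(P,\gamma)$ for the conclusions about a new atom that is added to $P$ with a negation-free definition computing $\gamma$. We write $[x]$ for the function that tests whether $x\in X$.

**Lemma 2** *If $S$ is robust then $S(P,[x])=S(P,x)$.*

*Proof.* Let $P_1$ be $P$ with a new atom $z$ and the clause $z\leftarrow x$. Form $P_2$ from $P_1$ by replacing, in the definitions of the old atoms, $x$ by $x\wedge z$ and $\mathtt{not}\,x$ by $\mathtt{not}\,x\vee\mathtt{not}\,z$. Eliminating $z$ from these definitions by T3 and T4 takes $P_2$ back to $P_1$, up to T1. On the other hand, unfolding $x$ in the definition of $z$ takes $P_2$ to a program $P_3$ that is unchanged when $x$ and $z$ are exchanged. Hence $S(P,x)=S(P_3,x)=S(P_3,z)=S(P_1,z)$. ∎

The next lemma is a form of the composition identity of fixpoint theory (Bloom and Ésik 1993).

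**Lemma 3** *Let $S$ be robust and let $E:2^A\to2^B$ be monotone. Let $G:2^B\times2^B\to2^A$ be monotone in its first argument and antitone in its second. Suppose that $P$ has atoms $A$ and operator $G(E(X),E(J))$, and that $Q$ has atoms $B$ and operator $E(G(Y,Z))$. Then, for every monotone $\gamma:2^B\to\{0,1\}$,*
$$S(P,\gamma\circ E)=S(Q,\gamma).$$

*Proof.* Rename so that $A$ and $B$ are disjoint, and let $z$ be new. Consider the program that defines the atoms of $A$ from $B$ according to $G$, the atoms of $B$ from $A$ according to $E$, and $z$ from $B$ according to $\gamma$. The definitions for $B$ and $z$ are taken to be negation-free.

By T3 and T4 we can eliminate $B$ from the definitions of $A$ and $z$, and then delete $B$ by T2. This leaves $P$, with $z$ computing $\gamma\circ E$. Alternatively, by T3 we can eliminate $A$ from the definitions of $B$, and then delete $A$. This leaves $Q$, with $z$ computing $\gamma$. Neither process changes the conclusions about $z$. ∎

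## Hiding a Program

### Covers

Let $P$ have atoms $A$ and operator $f$, and let $Q$ have atoms $B$ and operator $g$. We say that $P$ *covers* $Q$ via a surjection $\pi:A\to B$ if
$$f(\pi^{-1}Y,\pi^{-1}Z)=\pi^{-1}g(Y,Z)\qquad\text{for all }Y,Z\subseteq B. \tag{1}$$
We regard the elements of $A_b=\pi^{-1}\{b\}$ as copies of $b$. Equation (1) says that $P$ becomes $Q$ when copies are identified.

A *core* is a program with at least one atom, in which every atom has a clause and every body is a non-empty set of negated atoms. Every core covers the program $u\leftarrow\mathtt{not}\,u$.

**Example 1** The program $p\leftarrow\mathtt{not}\,q$, $q\leftarrow\mathtt{not}\,p$ is a core. It has two stable models, while $u\leftarrow\mathtt{not}\,u$ has none. So a robust semantics can distinguish a program from its covers. We will see that it is expensive to do so.

Below, a *formula* is a propositional formula in conjunctive normal form with at least one variable, and a *solution* is a satisfying assignment.

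**Theorem 4** *Fix programs $P$ and $Q$ such that $P$ covers $Q$ via $\pi$, and fix an atom $x$ of $P$. From a formula $\varphi$ one can compute, in polynomial time, a program $H_\varphi$ of size $O(|\varphi|)$ with an atom $x^*$ such that the following hold for every robust semantics $S$.*

1. *If $\varphi$ has no solution then $S(H_\varphi,x^*)=S(Q,\pi(x))$.*
2. *If $\varphi$ has exactly one solution then $S(H_\varphi,x^*)=S(P,x)$.*
3. *If $\varphi$ has a solution and $M$ is a stable (supported) model of $P$, then $H_\varphi$ has a stable (supported) model that contains $x^*$ iff $x\in M$.*
4. *If $\varphi$ has at least two solutions, $P$ is a core, $Q$ is $u\leftarrow\mathtt{not}\,u$, and $S$ is principled, then $S(H_\varphi,x^*)=\emptyset$.*

The idea is to give each atom $b$ of $Q$ a register, and to let the copies of $b$ take different values only while the register holds a solution of $\varphi$. With no solution, the copies are never separated. With one solution, the register contains no information beyond the values of the copies. With several solutions, symmetry prevents a principled semantics from choosing among them. The rest of this section is the proof.

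### The Construction

Let $\Lambda$ be the set of literals over the variables of $\varphi$, and let ${\sim}\ell$ be the complement of $\ell$. We identify an assignment with the set of literals that it makes true. Let $\mathcal C$ consist of the conjuncts of $\varphi$, viewed as subsets of $\Lambda$, together with all pairs $\{\ell,{\sim}\ell\}$.

A set $K\subseteq\Lambda$ *clashes* if it contains a complementary pair, and is *sufficient* if it meets every member of $\mathcal C$. The solutions are exactly the sufficient sets that do not clash. Define
$$\nu(K)=\begin{cases}\Lambda&\text{if $K$ clashes,}\\ K&\text{if $K$ is a solution,}\\ \emptyset&\text{otherwise.}\end{cases}$$
Then $\ell\in\nu(K)$ iff $K$ clashes, or $K$ is sufficient and contains $\ell$. In particular, $\nu$ is monotone.

The program $H_\varphi$ has *state atoms* $y_z$ and $k_{b,\ell}$, for $z\in A$, $b\in B$ and $\ell\in\Lambda$. It also has the following auxiliary atoms, where $C\in\mathcal C$.
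$$\begin{aligned}
\mathit{clash}_b&\leftarrow\textstyle\bigvee_{\ell\in\Lambda}(k_{b,\ell}\wedge k_{b,\sim\ell})\\
\mathit{hit}_{b,C}&\leftarrow\textstyle\bigvee_{\ell\in C}k_{b,\ell}\\
\mathit{ok}_b&\leftarrow\textstyle\bigwedge_{C\in\mathcal C}\mathit{hit}_{b,C}\\
n_{b,\ell}&\leftarrow \mathit{clash}_b\vee(\mathit{ok}_b\wedge k_{b,\ell})\\
z^*&\leftarrow \mathit{clash}_{\pi(z)}\vee(\mathit{ok}_{\pi(z)}\wedge y_z)
\end{aligned}$$
Let $\delta_z$ be the definition of $z$ in $P$, with each atom $w$ replaced by $w^*$. Let $\delta_{b,\ell}$ be the definition of $b$ in $Q$, with each positive $c$ replaced by $n_{c,\ell}$ and each $\mathtt{not}\,c$ by $\mathtt{not}\,n_{c,\sim\ell}$. The state atoms are defined by
$$\begin{aligned}
y_z&\leftarrow\delta_z\\
k_{b,\ell}&\leftarrow\Big(\bigwedge_{z\in A_b}\delta_z\Big)\vee\Big(\delta_{b,\ell}\wedge\bigvee_{z\in A_b}\delta_z\Big).
\end{aligned}$$
Since $P$ and $Q$ are fixed, each of these last definitions has bounded size, even when multiplied out. So $H_\varphi$ has size $O(|\varphi|)$.

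The auxiliary definitions are negation-free and acyclic. By T3 and T4 we can eliminate all auxiliary atoms from all bodies, and by T2 we can delete all of them except $x^*$. Let $H$ be the resulting program on the state atoms. It may be exponentially large, but it is used only in the proof.

We write a set of state atoms, or *state*, as $V=(Y,(K_b)_{b\in B})$, where $Y=\{z: y_z\in V\}$ and $K_b=\{\ell:k_{b,\ell}\in V\}$. We call $K_b$ the *register* of $b$. Define monotone maps
$$\begin{aligned}
r(V)&=\{z\in A: K_{\pi(z)}\text{ clashes, or }K_{\pi(z)}\text{ is sufficient and }z\in Y\},\\
s_\ell(V)&=\{b\in B:\ell\in\nu(K_b)\}.
\end{aligned}$$
The operator of $H$ is then $h(V,W)=(Y',(K'_b)_b)$, where $Y'=f(r(V),r(W))$ and
$$\ell\in K'_b\iff A_b\subseteq Y',\ \text{ or }\ A_b\cap Y'\ne\emptyset\text{ and }b\in g(s_\ell(V),s_{\sim\ell}(W)). \tag{2}$$
The atom $x^*$ computes $[x]\circ r$, so $S(H_\varphi,x^*)=S(H,[x]\circ r)$.

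### No Solution

Suppose that $\varphi$ has no solution, so that every sufficient set clashes. Put $o(V)=\{b:K_b\text{ clashes}\}$. Then $r(V)=\pi^{-1}o(V)$.

For $Z\subseteq B$, let $d(Z)$ be the state with $Y=\pi^{-1}Z$ whose register $K_b$ is $\Lambda$ for $b\in Z$ and empty otherwise. By (1), $Y'=\pi^{-1}g(o(V),o(W))$. Each $A_b$ is therefore contained in $Y'$ or disjoint from it, and (2) gives
$$h(V,W)=d\big(g(o(V),o(W))\big).$$
Also $o\circ d$ is the identity, and $[x]\circ r=[\pi(x)]\circ o$. Lemma 3, with $E=o$ and $G=d\circ g$, gives $S(H,[x]\circ r)=S(Q,[\pi(x)])$. Part 1 follows by Lemma 2.

### A Fixed Solution

Let $\alpha$ be a solution. For $X\subseteq A$, let $e_\alpha(X)$ be the state with $Y=X$ and
$$K_b=\begin{cases}\Lambda&\text{if }A_b\subseteq X,\\ \emptyset&\text{if }A_b\cap X=\emptyset,\\ \alpha&\text{otherwise.}\end{cases}$$
The map $e_\alpha$ is monotone, and $r\circ e_\alpha$ is the identity. Call a state an *$\alpha$-state* if $\nu(K_b)\in\{\emptyset,\alpha,\Lambda\}$ for all $b$. We claim that, for $\alpha$-states $V$ and $W$,
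$$h(V,W)=e_\alpha\big(f(r(V),r(W))\big). \tag{3}$$

Put $\mathit{lo}(V)=\{b:\nu(K_b)=\Lambda\}$ and $\mathit{hi}(V)=\{b:\nu(K_b)\neq\emptyset\}$. Then $\pi^{-1}\mathit{lo}(V)\subseteq r(V)\subseteq\pi^{-1}\mathit{hi}(V)$, and similarly for $W$. By (1) and the monotonicity properties of $f$,
$$\pi^{-1}g(\mathit{lo}(V),\mathit{hi}(W))\ \subseteq\ Y'\ \subseteq\ \pi^{-1}g(\mathit{hi}(V),\mathit{lo}(W)).$$

If $\ell\in\alpha$ then $s_\ell(V)=\mathit{hi}(V)$ and $s_{\sim\ell}(W)=\mathit{lo}(W)$. By the right-hand inclusion, (2) reduces to $A_b\cap Y'\neq\emptyset$.

If $\ell\notin\alpha$ then $s_\ell(V)=\mathit{lo}(V)$ and $s_{\sim\ell}(W)=\mathit{hi}(W)$. By the left-hand inclusion, (2) reduces to $A_b\subseteq Y'$. This proves (3).

If $\alpha$ is the only solution then every state is an $\alpha$-state. Lemma 3, with $E=r$ and $G=e_\alpha\circ f$, gives $S(H,[x]\circ r)=S(P,[x])$. Part 2 follows by Lemma 2.

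For part 3, let $\alpha$ be any solution. Each $e_\alpha(X)$ is an $\alpha$-state, so (3) gives
$$h(e_\alpha(X),e_\alpha(J))=e_\alpha(f(X,J)).$$
Hence $e_\alpha$ takes supported models of $P$ to supported models of $H$. Since $e_\alpha(\emptyset)$ is the empty state, iterating from $\emptyset$ gives $\Gamma_H(e_\alpha(J))=e_\alpha(\Gamma_P(J))$. So $e_\alpha$ also preserves stable models. Finally $r(e_\alpha(M))=M$, and Proposition 1 carries the model $e_\alpha(M)$ over to $H_\varphi$ with the required value of $x^*$.

### Several Solutions

Assume the hypotheses of part 4. There is a single register $K$, and the operators depend only on their second arguments, so we write $f(J)$ and $h(W)$. Since $P$ is a core, $f(\emptyset)=A$ and $f(A)=\emptyset$. Let $\mathbf 0$ and $\mathbf 1$ be the empty and the full state. By (2) and (3),
$$h(Y,K)=\begin{cases}\mathbf 1&\text{if }\nu(K)=\emptyset,\\ \mathbf 0&\text{if }\nu(K)=\Lambda,\\ e_K(f(Y))&\text{if $K$ is a solution.}\end{cases} \tag{4}$$

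Let $\sigma$ be a permutation of the solutions, extended so that it fixes $\emptyset$ and $\Lambda$. Put $t_\sigma(Y,K)=(Y,\sigma(\nu(K)))$. This map is monotone, because $\nu$ is monotone and distinct solutions are incomparable. From (4) we obtain $h\circ t_\sigma=t_\sigma\circ h$ and $h\circ t_{\mathrm{id}}=h$. Also $t_\sigma\circ t_{\sigma^{-1}}=t_{\sigma^{-1}}\circ t_\sigma=t_{\mathrm{id}}$.

Now apply Lemma 3 with $E=t_\sigma$ and $G(V,W)=h(t_{\sigma^{-1}}(W))$. Both programs in the lemma have operator $h$, so
$$S(H,\gamma\circ t_\sigma)=S(H,\gamma)\quad\text{for every monotone }\gamma. \tag{5}$$

Let $(T,U)$ be the Fitting model that $S$ selects for $H$. Since $S$ is principled and admits T2, $S(H,\gamma)$ contains $+$ iff $\gamma(T)=1$, and contains $-$ iff $\gamma(U)=0$. Letting $\gamma$ range over the tests for single state atoms, (5) gives $t_\sigma(T)=T$ and $t_\sigma(U)=U$.

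There are at least two solutions, so we can choose $\sigma$ to move all of them. It follows that the registers of $T$ and $U$ are $\emptyset$ or $\Lambda$. By (4), each of $T=h(U)$ and $U=h(T)$ is $\mathbf 0$ or $\mathbf 1$. As $h$ exchanges these two states and $T\subseteq U$, we have $T=\mathbf 0$ and $U=\mathbf 1$. Hence $S(H,[x]\circ r)=\emptyset$. This completes the proof of Theorem 4. ∎

## The Tractable Notions of Failure

### Sound Semantics

Our first dichotomy needs no assumption about circular clauses or double negation.

**Theorem 5** *Let $S$ be a robust semantics.*

1. *If $S$ is sound for stable models, then $S\subseteq\mathit{WF}$ or $S$ is coNP-hard.*
2. *If $S$ is sound for supported models, then $S\subseteq\mathit{Ku}$ or $S$ is coNP-hard.*

*Proof.* For part 1, suppose that some sign $\epsilon$ is in $S(Q,b)$ but not in $\mathit{WF}(Q,b)$. Let $Q$ have atoms $B$ and well-founded model $(T,U)$.

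Define a program $P$ on $B\times\{0,1\}$. The definition of $(c,i)$ is that of $c$, with each positive $d$ replaced by $(d,i)$ and each $\mathtt{not}\,d$ by $\mathtt{not}\,(d,1-i)$. Then $P$ covers $Q$ via the projection. The set $M=(T\times\{0\})\cup(U\times\{1\})$ is a stable model of $P$, because
$$\Gamma_P(M)=(\Gamma_Q(U)\times\{0\})\cup(\Gamma_Q(T)\times\{1\})=M.$$
If $\epsilon$ is $+$ then $b\notin T$, and we take $x=(b,0)$. If $\epsilon$ is $-$ then $b\in U$, and we take $x=(b,1)$. In both cases the conclusion $\epsilon x$ is false in $M$.

Apply Theorem 4. If $\varphi$ has no solution then $\epsilon\in S(H_\varphi,x^*)$, by part 1 of that theorem. If $\varphi$ has a solution then, by part 3, $\epsilon x^*$ is false in some stable model of $H_\varphi$, and soundness gives $\epsilon\notin S(H_\varphi,x^*)$. This reduces unsatisfiability to inference under $S$.

For part 2, take $(T,U)$ to be the least Fitting model of $Q$. Then $M$ is a supported model of $P$, and the same argument applies. ∎

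Thus a single conclusion beyond the well-founded semantics, on a single program, makes a robust semantics that is sound for stable models coNP-hard. In particular, unless $\mathsf P=\mathsf{NP}$, no tractable robust semantics lies strictly above the well-founded semantics and below the sceptical stable semantics.

### Principled Semantics

We now drop soundness. We first need a normal form, which is essentially the residual program of (Brass and Dix 1999). Call an atom *settled* if its definition is *true* or *false*. Call a program *reduced* if no settled atom occurs in a body, and the remaining atoms, if there are any, form a core.

In a reduced program, $\mathit{WF}$ and $\mathit{Ku}$ give the settled atoms their evident values and draw no conclusion about the core. Indeed, this interpretation is partial stable, and its conclusions hold in every Fitting model.

**Lemma 6** *Every program can be transformed into a reduced program, without deleting atoms, by T1–T5. The same holds for T1–T4 and T6, with T6 used backwards.*

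*Proof.* We first remove all positive body atoms. With T5, treat the atoms in turn. For the current atom $q$, delete its circular clauses and then unfold $q$ in every other definition. After this, $q$ occurs positively nowhere, and later steps do not reintroduce it.

With T6, add for each atom $a$ a new atom $\bar a$ defined by $\mathtt{not}\,a$. Then replace the positive occurrences of $a$ by $\mathtt{not}\,\bar a$, using T6 backwards.

Next, whenever an atom has a clause with empty body, delete its other clauses by T1. Whenever $q$ is settled, eliminate $\mathtt{not}\,q$ from all bodies by T4. Settled atoms remain settled, so this process terminates. The result is reduced. ∎

**Theorem 7** *Let $S$ be a robust, principled semantics.*

1. *If $S$ admits T5, then $S=\mathit{WF}$ or $S$ is coNP-hard.*
2. *If $S$ admits T6, then $S=\mathit{Ku}$ or $S$ is coNP-hard.*

*Proof.* Suppose that $S$ differs from the semantics named. By Lemma 6 and Proposition 1, the two differ on a reduced program. They agree on its settled atoms, because $S$ is principled. Deleting those atoms by T2, we obtain a core $P$, an atom $x$ and a sign $\epsilon\in S(P,x)$. We apply Theorem 4 to $P$ as a cover of $u\leftarrow\mathtt{not}\,u$.

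Given a formula $\psi$ with variables $v_1,\dots,v_m$, take a new variable $v$. Form $\varphi$ by adding $v$ to every conjunct of $\psi$ and adding the conjuncts $\neg v\vee v_i$ for $1\le i\le m$. Then $\varphi$ has exactly one more solution than $\psi$.

If $\psi$ is unsatisfiable, part 2 of Theorem 4 gives $\epsilon\in S(H_\varphi,x^*)$. If $\psi$ is satisfiable, part 4 gives $S(H_\varphi,x^*)=\emptyset$. So $S$ is coNP-hard. ∎

**Corollary 8** *The following statements are equivalent.*

1. $\mathsf P\neq\mathsf{NP}$.
2. *$\mathit{WF}$ is the only tractable, robust, principled semantics that admits T5.*
3. *$\mathit{Ku}$ is the only tractable, robust, principled semantics that admits T6.*

*Proof.* By Theorem 7, the first statement implies the others. Conversely, let $S$ select the stable model when there is exactly one, and the well-founded model otherwise. It is principled, and by Proposition 1 it is robust and admits T5. It can be computed in polynomial time with an NP oracle, so it is tractable if $\mathsf P=\mathsf{NP}$. It differs from $\mathit{WF}$ on the core
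$$p\leftarrow\mathtt{not}\,q,\qquad q\leftarrow\mathtt{not}\,p,\qquad p\leftarrow\mathtt{not}\,p,$$
whose only stable model is $\{p\}$. For T6, use supported models and $\mathit{Ku}$, with the same core. ∎

The reductions in Theorems 5 and 7 have linear size. The exponential time hypothesis implies that satisfiability cannot be decided in time $2^{o(|\varphi|)}$ (Impagliazzo, Paturi and Zane 2001). Under that hypothesis, none of the semantics shown hard by these theorems can be computed in time $2^{o(n)}$ on programs of size $n$.

### Arbitrary Semantics

We can dispense with both soundness and principledness, at the cost of a stronger complexity assumption. We use the theorem of (Valiant and Vazirani 1986): if a polynomial-time algorithm accepts every formula with exactly one solution and rejects every formula with none, then $\mathsf{NP}=\mathsf{RP}$.

**Theorem 9** *Assume $\mathsf{NP}\ne\mathsf{RP}$, and let $S$ be robust and tractable. If $P$ covers $Q$ via $\pi$, then $S(P,x)=S(Q,\pi(x))$ for every atom $x$ of $P$.*

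*Proof.* Otherwise, by parts 1 and 2 of Theorem 4, computing $S(H_\varphi,x^*)$ separates the formulas with one solution from those with none. ∎

**Theorem 10** *Assume $\mathsf{NP}\ne\mathsf{RP}$. A robust semantics $S$ that admits T5 is tractable iff $S(P,x)$ is determined by $\mathit{WF}(P,x)$ and by whether the well-founded model of $P$ is total. The same holds with T6 and Kunen's semantics.*

*Proof.* A semantics determined in this way is computed from the well-founded model by a finite table, so it is tractable.

Conversely, let $S$ be tractable. Transform $P$ into a reduced program by Lemma 6, and add a true atom and a false atom by T2. By Proposition 1, these steps preserve the well-founded value of $x$ and whether the well-founded model is total.

Let $Q_0$ have atoms $p_1,p_0$, defined by *true* and *false*. Let $Q_1$ extend $Q_0$ by $u\leftarrow\mathtt{not}\,u$. Map the true atoms of the reduced program to $p_1$, its false atoms to $p_0$, and its core to $u$. This is a cover of $Q_0$ if the well-founded model is total, and of $Q_1$ otherwise. By Theorem 9, $S(P,x)$ is the value of $S$ at the image of $x$, which depends only on the stated information. The proof for T6 is the same. ∎

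### The Role of the Hypotheses

Strong negation is essential to the dichotomy.

**Example 2** Extend $\mathit{WF}$ by concluding $+p$ whenever $p\in\Gamma(A\setminus\{p\})$, that is, whenever $p$ is derivable from the single assumption $\mathtt{not}\,p$. This semantics is tractable. It admits T1, T2, T3 and T5, since these preserve $\Gamma$ on the old atoms. It is sound for stable models: if $M$ is stable and $p\notin M$, then $\Gamma(A\setminus\{p\})\subseteq\Gamma(M)=M$, so the new rule does not apply.

It concludes $+p$ from $p\leftarrow\mathtt{not}\,p$, and so goes beyond $\mathit{WF}$. But it does not conclude $+p$ from the clauses $p\leftarrow\mathtt{not}\,q$ and $q\leftarrow p$. Thus it violates T4, and T4 cannot be omitted from Theorem 5.

Some commitment about circular reasoning is also needed for uniqueness.

**Example 3** Use greatest fixpoints in place of least fixpoints in the definition of $\Gamma$, and select the least partial stable model in this new sense. The result is tractable and principled, and the proof of Proposition 1 shows that it is robust. It concludes $+p$ from $p\leftarrow p$. So the hypothesis that T5 or T6 is admitted cannot simply be removed from Theorem 7.

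## Consequences for Defeasible Logics

### The $DL$ Meta-program

A finite propositional defeasible theory $D$ consists of facts, rules and an acyclic superiority relation $>$ on the rules. A rule has a set of literals as its body and a literal as its head. It is strict ($\to$), defeasible ($\Rightarrow$) or a defeater ($\rightsquigarrow$). Strict and defeasible rules are called *supportive*.

Instantiate clauses $c1$–$c6$ of (Antoniou, Billington, Governatori and Maher 2000) over $D$, and unfold the predicates that merely describe $D$. This gives the following program $\mathcal M(D)$. Here $\mathit{app}(r)$ abbreviates the conjunction of $\mathtt{defeasibly}(a)$ over the body literals $a$ of $r$. The rules $r$ and $t$ are supportive with head $q$, and $s$ is any rule with head ${\sim}q$.
$$\begin{aligned}
\mathtt{defeasibly}(q)&\leftarrow\mathtt{definitely}(q)\vee\textstyle\bigvee_r\big(\mathtt{not\ definitely}({\sim}q)\wedge\mathit{app}(r)\wedge\mathtt{not\ overruled}(r)\big)\\
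\mathtt{overruled}(r)&\leftarrow\textstyle\bigvee_s\big(\mathit{app}(s)\wedge\mathtt{not\ defeated}(s)\big)\\
\mathtt{defeated}(s)&\leftarrow\textstyle\bigvee_{t>s}\mathit{app}(t)
\end{aligned}$$
The atom $\mathtt{definitely}(q)$ has a clause with empty body if $q$ is a fact. It also has one clause for each strict rule with head $q$, requiring the body literals of that rule to hold definitely.

A semantics $S$ gives a logic $DL_S$, which concludes $+\partial q$ or $-\partial q$ when the corresponding sign is in $S(\mathcal M(D),\mathtt{defeasibly}(q))$. Then $DL_{\mathit{Ku}}$ is $DL$, and $DL_{\mathit{WF}}$ is its well-founded variant (Maher and Governatori 1999).

A semantics that is hard in general might be easy on the programs $\mathcal M(D)$. For robust semantics this does not happen.

**Proposition 11** *From a program $P$ one can compute, in polynomial time, a theory $D_P$ of linear size with no facts, strict rules or priorities, such that*
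$$S(P,p)=S(\mathcal M(D_P),\mathtt{defeasibly}(p))$$
*for every robust semantics $S$ and every atom $p$ of $P$.*

*Proof.* For each atom $a$ of $P$, take a new atom $\bar a$ with the rules $\Rightarrow\bar a$ and $a\rightsquigarrow\neg\bar a$. Translate each clause $p\leftarrow a_1,\dots,a_k,\mathtt{not}\,b_1,\dots,\mathtt{not}\,b_m$ into the rule $a_1,\dots,a_k,\bar b_1,\dots,\bar b_m\Rightarrow p$.

In $\mathcal M(D_P)$ the $\mathtt{definitely}$ and $\mathtt{defeated}$ atoms have no clauses, so T3 and T4 eliminate them from all bodies. The definitions of the $\mathtt{overruled}$ atoms are now negation-free. For a translated clause the definition is *false*, and for the rule $\Rightarrow\bar a$ it is $\mathtt{defeasibly}(a)$.

Eliminating these atoms by T4 leaves $\mathtt{defeasibly}(\bar a)$ defined by $\mathtt{not\ defeasibly}(a)$. Unfold $\mathtt{defeasibly}(\bar a)$ by T3. The atoms $\mathtt{defeasibly}(p)$, for $p$ in $P$, now form a renamed copy of $P$. No other atom occurs in a body, so all other atoms can be deleted by T2. ∎

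Combining this with Theorems 5 and 7, we have the following.

**Theorem 12** *Let $S$ be a robust semantics. Either inference in $DL_S$ is coNP-hard, even for theories without facts, strict rules or priorities, or all of the following hold.*

1. *If $S$ is sound for stable models, every conclusion of $DL_S$ is a conclusion of $DL_{\mathit{WF}}$.*
2. *If $S$ is principled and admits T5, then $DL_S=DL_{\mathit{WF}}$.*
3. *If $S$ is principled and admits T6, then $DL_S=DL$.*

The same result holds for the ambiguity blocking meta-program without team defeat. When there are no priorities, it gives the same definitions of the $\mathtt{overruled}$ atoms as those in the proof of Proposition 11.

For any meta-program with a finite ground form, Theorems 5 and 7 still limit what a tractable robust semantics can conclude. We do not claim that hardness transfers to every meta-program.

### Relationships

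There are several points of contact with earlier work.

- The classification of semantics by abstract properties was developed in (Dix 1995). Subsumption, unfolding and T5 come from the calculus of (Brass and Dix 1998; 1999). Related calculi compute the least Fitting model and the well-founded model (Brass, Dix, Freitag and Zukowski 2001), and additional rules give further semantics (Dix, Osorio and Zepeda 2001). These calculi identify a weakest invariant semantics. Our theorems quantify over all robust semantics and use complexity to exclude the others.
- The treatment of negated auxiliary predicates in T4 goes back to transformations such as those of (Lloyd and Topor 1984). Its use as a requirement on a notion of failure is suggested by the Principle of Strong Negation.
- Invariance under covers corresponds to the functorial conditions of iteration theories (Bloom and Ésik 1993). A form of it is proved for the well-founded fixpoint in (Carayol and Ésik 2015). Theorem 9 derives it, when $\mathsf{NP}\neq\mathsf{RP}$, from robustness and tractability.
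- Theorem 10 resembles the analogues of Rice's theorem for circuits in (Borchert and Stephan 2000), which also rest on formulas with at most one solution. Encoding satisfiability in monotone formulas, with one variable for each literal, is a standard device (Bloniarz, Hunt and Rosenkrantz 1984).
- The two-copy program in Theorem 5 is the familiar doubled program (Kemp, Srivastava and Stuckey 1995). The simulation of negation as failure by conflicting rules in Proposition 11 is in the spirit of (Maher and Governatori 1999).

To our knowledge, Theorem 4 and the dichotomies derived from it are new.

## Conclusion

We have studied how far the notion of failure in a defeasible logic can be varied, for finite propositional programs and robust semantics. Unless $\mathsf P=\mathsf{NP}$, no tractable choice that is sound for stable models goes beyond the well-founded semantics. Among principled choices, discarding circular clauses leaves only the well-founded semantics, and cancelling double negations leaves only Kunen's. Both restrictions already apply to the standard meta-program.

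We have not classified the tractable robust semantics that admit neither T5 nor T6. Example 3 shows that they exist, and Theorem 9 shows that, unless $\mathsf{NP}=\mathsf{RP}$, all of them are invariant under covers.

For the design of logics, the results identify what must be given up. Unless $\mathsf P=\mathsf{NP}$, a tractable notion of failure that goes beyond the well-founded semantics must either contradict some stable model or depend on how the program is written.
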